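# A Short Proof of Consistency for the Latent Topic Model with Markovian Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Fang and Ying (2019) fit a latent topic model to process data by maximizing an evidence lower bound. Their central result, Theorem 3, states that population parameters and personal effects are recovered when the number of examinees and the observation time both grow. We give a short proof based on two elementary facts: a small change of parameters lowers the weight of every topic path by at most a small exponential factor, and a suitable Hellinger affinity is submultiplicative. The proof uses no derivatives of the likelihood and no mixing or large deviation estimates. It removes the original smoothness, information and limit-interchange assumptions, and gives almost sure convergence at arbitrary relative rates. The assertion about a personal transition matrix requires that matrix to be identifiable. We show that this holds when the topics are distinct, that it can fail otherwise, and that the identifiability assumption originally printed cannot be satisfied.

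## 1 Introduction

Computer-based problem-solving items record each action of an examinee together with its time. To analyze such *process data*, Xu, Fang and Ying (2019), henceforth XFY, introduced a hidden Markov model of latent topics in which every examinee has a personal transition matrix and a personal speed. They estimate it by a variational method, which is justified by their consistency theorem for many examinees observed over a long time (Theorem 3 in the arXiv version, to which all our references apply).

Several lines of work bear on this theorem. Leroux (1992) proved consistency of maximum likelihood in hidden Markov models through the subadditive ergodic theorem. Douc, Moulines, Olsson and van Handel (2011) observed that an upper limit of the normalized log likelihood suffices, and bounded it using submultiplicativity and large deviations. Kiefer and Sistla (2016) showed that distinguishable hidden Markov chains can be distinguished with exponentially small error. On the variational side, Westling and McCormick (2019) treated variational estimators as profile M-estimators. Alquier and Ridgway (2020) and Zhang and Gao (2020) obtained concentration from prior mass conditions. Ray and Szabó (2022) transferred exponential posterior bounds to variational approximations. Guo (2026) studied approximations that evaluate the posterior of the hidden path at one "anchor" value of the random effect, assuming that the variational distribution of this effect concentrates.

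The formulation of XFY is more demanding than consistency requires. It involves predictive densities given the infinite past, three derivatives of their expected logarithm, and an invertible information matrix. It also assumes that limits can be interchanged for the log likelihood and three of its derivatives. Their proof is in a supplement that we have not been able to consult, so our comparison is with the assumptions and outline in their article. We know of no other proof.

In this paper, we prove the theorem without these ingredients. One anchored trial distribution bounds the variational objective from below, and the compactness argument of Wald (1949) then gives consistency of the population parameters. For the personal effects, we combine the submultiplicative likelihood of Leroux and Douc et al. with the classical fact that singular laws have vanishing Hellinger affinity (Kraft, 1955). A submultiplicative sequence that once falls below one decays exponentially, so no large deviation estimate is needed. The last step, identification, adapts the linear algebra of Gilbert (1959) and Petrie (1969).

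Section 2 describes the model and Section 3 the estimator. Section 4 states the results, and Section 5 concludes. The assumptions are listed in Appendix A, and the theorem is proved in Appendix B. Appendix C, which that proof does not use, examines the hypotheses.

## 2 Latent Topic Model with Markovian Transition

### 2.1 Notation and setting

There are $V\ge2$ event types and $K$ topics. We number an examinee's events $e_0,e_1,\ldots$ and start the clock at $e_0$, whose time does not enter the objective of XFY. Let $\Delta_n$ be the gap between events $n-1$ and $n$, and put $y_0=e_0$ and $y_n=(e_n,\Delta_n)$. At time $\tau\geq 1$ we have observed $Y=y_{0:N}$, where
$$N=\max\{n:\Delta_1+\cdots+\Delta_n\le\tau\}.$$
The data are $m$ independent copies $Y_1,\ldots,Y_m$. Integrals over $y_n$ include a sum over $e_n$, and $\mathbf 1$ is a column of ones.

### 2.2 Model specification

The population parameter is $\eta=(B,G)\in\mathcal P$, where $B=(b_{kv})$ is a $K\times V$ stochastic matrix and $G=(g_{kl})$ is a real $K\times K$ matrix. The personal effect $\theta=(\Lambda,\xi)$ consists of a transition matrix $\Lambda=(\lambda_{kl})$ and a speed $\xi>0$. It has a fixed prior $\pi$ with support $\Theta$.

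The topics $z_0,z_1,\ldots$ form a Markov chain with transition matrix $\Lambda$ and a fixed initial distribution $p^0$. Given the topics, the event types and gaps are independent. The event $e_n$ is drawn from row $z_n$ of $B$, and $\Delta_n$ is exponential with rate $r_{z_{n-1}z_n}$, where $r_{kl}=\xi e^{g_{kl}}$.

The true population parameter is $\eta^*\in\mathcal P$. The true effects $\theta_i^*=(\Lambda_i^*,\xi_i^*)$ are independent draws from $\pi$.

### 2.3 Likelihood function

The joint density of the topic path and the data is
$$
p(z,Y\mid\eta,\theta)=p^0_{z_0}b_{z_0e_0}\prod_{n=1}^N\lambda_{z_{n-1}z_n}\,b_{z_ne_n}\,r_{z_{n-1}z_n}e^{-r_{z_{n-1}z_n}\Delta_n}. \tag{1}
$$
Summing over $z$ gives $p(Y\mid\eta,\theta)$, and integrating this against $\pi$ gives $p(Y\mid\eta)$. The limiting criterion is
$$
H(\eta)=\mathbb E\,\limsup_{\tau\to\infty}\frac1\tau\log\frac{p(Y\mid\eta)}{p(Y\mid\eta^*,\theta^*)}. \tag{2}
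$$
Whenever the criterion $H_a$ of XFY is defined, $H=H_a-H_a(\eta^*)$, so the two have the same maximizers (Appendix A).

Let $\omega^*=(\eta^*,\theta^*)$, with $\Lambda^*$ irreducible and with stationary distribution $\mu^*$. We call $\omega=(\eta,\theta)$ *equivalent* to $\omega^*$ if $\Lambda$ has a stationary distribution $\mu$ such that $(y_n)_{n\ge1}$ has the same law under $\omega$ with $z_0\sim\mu$ as under $\omega^*$ with $z_0\sim\mu^*$.

## 3 The Variational Estimator

We write distributions of $(z,\theta)$ as densities with respect to counting measure times $\pi$. The evidence lower bound is
$$
EL(q,\eta)=\sum_{i=1}^m EL_i(q_i,\eta),\qquad EL_i(q_i,\eta)=\mathbb E_{q_i}\log\frac{p(z,Y_i\mid\eta,\theta)}{q_i(z,\theta)}.
$$
Each $q_i$ may range over any family that contains the products
$$
q_i(z,\theta)=p(z\mid Y_i,\eta,\theta_0)\,\nu(\theta),\qquad \nu(\theta)\propto \xi^{n}e^{-s\xi}\prod_{k,l}\lambda_{kl}^{n_{kl}}, \tag{3}
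$$
where $\theta_0\in\Theta$ and $n,s,n_{kl}\ge0$. This covers the family of XFY: the first factor is their forward-backward factor, and $\nu\pi$ is their conjugate Dirichlet–gamma factor. Under their compact support assumption the latter must be restricted to $\Theta$, since otherwise $EL=-\infty$.

Let $(\hat q,\hat\eta)$ be any measurable choice that maximizes $EL$ to within $1$. Let $F_i(\eta)$ be the supremum of $EL_i(\cdot,\eta)$ over (3). Then
$$
EL(\hat q,\hat\eta)\ge\sum_iF_i(\eta^*)-1,\qquad EL_i(\hat q_i,\hat\eta)\ge F_i(\hat\eta)-1. \tag{4}
$$
In the other direction, Jensen's inequality gives, for every $q_i$ and every bounded $f$,
$$
EL_i(q_i,\eta)+\mathbb E_{q_i}f(\theta)\le\log\int e^{f(\theta)}p(Y_i\mid\eta,\theta)\,\pi(d\theta). \tag{5}
$$
Taking $f=0$ gives $EL_i(q_i,\eta)\le\log p(Y_i\mid\eta)$.

## 4 Theoretical Properties of the Estimator

Let $\Theta_i$ be the set of $\theta\in\Theta$ for which $(\eta^*,\theta)$ is equivalent to $(\eta^*,\theta_i^*)$. We call $\Lambda_i^*$ *identifiable* if every member of $\Theta_i$ has $\Lambda=\Lambda_i^*$.

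**Theorem 1.** *Assume A1 and A2 of Appendix A, and let $H$ have a unique global maximizer. With probability one, the following hold for every $i$ and every $\delta>0$ as $m,\tau\to\infty$ at arbitrary rates.*

*(a) $\hat B\to B^*$ and $\hat G\to G^*$.*

*(b) $\hat q_i\{\operatorname{dist}(\theta,\Theta_i)<\delta\}\to1$.*

*(c) $\hat q_i\{|\xi-\xi_i^*|<\delta\}\to1$.*

*(d) $\hat q_i\{|\Lambda-\Lambda_i^*|<\delta\}\to1$ whenever $\Lambda_i^*$ is identifiable. This is so for all $i$ if no two rows of $B^*$ are equal.*

Parts (a), (c) and (d) are the conclusions of XFY's Theorem 3, with (a) strengthened from convergence in probability to almost sure convergence. Their local identifiability assumption A3′ and their interchange assumption A4′ are not used. Transition probabilities need not be bounded away from zero, and $\Theta$ may contain reducible matrices.

The next result shows that, for distinct topics, the uniqueness hypothesis only amounts to fixing the labels.

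**Proposition 1.** *Assume A1 and A2, and let the rows of $B^*$ be distinct. Every maximizer of $H$ is obtained from $\eta^*$ by a permutation of the topics that maps the support of $\Lambda$ into itself.*

It remains to explain why identifiability appears in (d) in place of A3′.

**Proposition 2.** *Assume A1 and A2.*

*(a) Assumption A3′ of XFY is never satisfied.*

*(b) There is a model in which $H$ has a unique maximizer but no procedure recovers $\Lambda_i^*$. In this model, the Fisher information about $\eta$ per event, computed with $\theta$ known and averaged over $\pi$, is positive in every direction.*

*(c) If $H$ has a unique maximizer and the rows of $B^*$ are distinct, there are times $\tau_m\ge m^2$ along which $\sqrt m(\hat B-B^*)\to0$ in probability.*

By (a), Theorem 1 loses no case of the printed theorem, and its own hypotheses can be met. By (b), the proviso in Theorem 1(d) cannot be deleted, even if A3′ is read as the usual information condition. Part (c) concerns XFY's Theorem 4, which also assumes A3′ and asserts a nonsingular normal limit at rate $\sqrt m$. That conclusion, unlike consistency, does not survive the removal of A3′.

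## 5 Conclusion

Consistency of the variational estimator follows from a pathwise lower bound on its objective and the submultiplicativity of an affinity. The only limit theorems in the proof are the strong law of large numbers, martingale convergence and the ergodic theorem for finite chains. As in XFY, the result concerns the global optimum of the objective. Whether a given run of their algorithm reaches that optimum is a separate question, as is the limiting distribution under the correct normalization.

## Appendix A: Notation and Assumptions

We keep the first two assumptions of XFY.

- **A1 (Compactness).** $\mathcal P$ is compact, and the entries of $B$ are positive throughout $\mathcal P$.
- **A2 (Prior).** The support of $\Lambda$ is a compact set of stochastic matrices, possibly all of them. The support $\Xi$ of $\xi$ is a compact subset of $(0,\infty)$.

As in their model, $\Lambda$ and $\xi$ are independent and have densities. In particular, the entries of $\Lambda_i^*$ are almost surely positive.

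We now check that (2) agrees with their criterion. Let $g_n$ be the log predictive density, under $p(\cdot\mid\eta)$, of one observation given the preceding $n$. XFY set
$$
H_\theta(\eta)=\mathbb E_\theta\lim_n g_n,\qquad s_\theta=\lim_\tau N/\tau,\qquad H_a(\eta)=\int s_\theta H_\theta(\eta)\,\pi(d\theta),
$$
where $\mathbb E_\theta$ refers to the stationary process with parameter $(\eta^*,\theta)$.

A predictive density is a mixture of terms $b\,re^{-r\Delta}$, so $\sup_n|g_n|\le C(1+\Delta)$ is integrable. Breiman's (1957) ergodic theorem states that if a measure-preserving shift $\sigma$ is ergodic, $g_n\to g$ almost surely and $\mathbb E\sup_n|g_n|<\infty$, then $n^{-1}\sum_{j\le n}g_j\circ\sigma^j\to\mathbb Eg$ almost surely. By the chain rule for densities,
$$
\tau^{-1}\log p(Y\mid\eta)\to s_\theta H_\theta(\eta)\quad\text{almost surely, given }\theta^*=\theta. \tag{6}
$$
This also holds for the process started from $p^0$, whose law is absolutely continuous with respect to the stationary law. At $\eta=\eta^*$, the normalized log ratio in (2) tends to zero by (10) below. Hence $H=H_a-H_a(\eta^*)$. This translation is not used in Appendix B.

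## Appendix B: Proof of Theorem 1

Put $T=N+\tau$, and let $C$ denote constants depending only on the model. By A1 and A2, all rates lie in an interval $[r_-,r_+]\subset(0,\infty)$, and the entries of $B$ are bounded away from zero. The probabilities of the topic paths sum to one, and $\sum_{n\le N}\Delta_n\le\tau$. Thus (1) gives
$$
|\log p(Y\mid\eta,\theta)|\le CT,\qquad p(Y\mid\eta',\theta)\le e^{C|\eta-\eta'|T}\,p(Y\mid\eta,\theta). \tag{7}
$$

The gaps multiplied by their rates are the gaps of a unit Poisson process $\Pi$, so $\Pi(r_-\tau)\le N\le\Pi(r_+\tau)$. Consequently,
$$
\liminf_\tau N/\tau\ge r_-\ \text{ almost surely},\qquad W:=\sup_{\tau\ge1}T/\tau\ \text{ is integrable}. \tag{8}
$$
For the second claim, use $W\le1+2\sup_{n\ge1}\Pi(r_+n)/n$ and sum the Markov bound $\mathbb P\{\Pi(r_+n)>nx\}\le e^{-n(x-2r_+)}$ over $n$.

### B.1 Population parameters

**Lemma 1.** *For every $\theta_0\in\Theta$ and $\varepsilon>0$ there is a finite $c(\theta_0,\varepsilon)$ such that, for all $\eta$ and all data,*
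$$F(\eta)\ge\log p(Y\mid\eta,\theta_0)-\varepsilon T-c(\theta_0,\varepsilon).$$

*Proof.* Let $\rho(z)=p(z\mid Y,\eta,\theta_0)$ and
$$\varphi(\theta)=\mathbb E_\rho\log\frac{p(z,Y\mid\eta,\theta)}{\rho(z)},$$
so that $\varphi(\theta_0)=\log p(Y\mid\eta,\theta_0)$. By (1), the density $\nu\propto e^\varphi$ has the form in (3). Choosing $q=\rho\nu$ gives $F(\eta)\ge\log\int e^\varphi\,d\pi$.

Write $\theta_0=(\Lambda^0,\xi_0)$, and let $U\subset\Theta$ be defined by
$$
\lambda_{kl}\ge e^{-\varepsilon/2}\lambda^0_{kl}\ \text{ for all }k,l,\qquad e^{-\varepsilon/2}\le\xi/\xi_0\le1+\varepsilon/r_+.
$$
This is a neighborhood of $\theta_0$ in $\Theta$, even if $\Lambda^0$ has zero entries. Hence $\pi(U)>0$. On $U$, formula (1) gives $p(z,Y\mid\eta,\theta)\ge e^{-\varepsilon T}p(z,Y\mid\eta,\theta_0)$ for every $z$, and therefore $\varphi(\theta)\ge\varphi(\theta_0)-\varepsilon T$. Take $c(\theta_0,\varepsilon)=-\log\pi(U)$. ∎

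*Proof of Theorem 1(a).* Put $\ell_i=\log p(Y_i\mid\eta^*,\theta_i^*)$ and
$$
X_i(\eta)=\frac{\log p(Y_i\mid\eta)-\ell_i}{\tau},\qquad Z_i=\frac{F_i(\eta^*)-\ell_i}{\tau}\le X_i(\eta^*).
$$
Both are bounded in absolute value by $CW_i$, by (7) and Lemma 1 with one fixed $\theta_0$ and $\varepsilon=1$. Let bars denote averages over $i\le m$. By (4) and (5),
$$
\bar X(\hat\eta)\ge\bar Z-1/(m\tau). \tag{9}
$$

Given $\theta_i^*$, the ratio $p(y_{0:n}\mid\eta)/p(y_{0:n}\mid\eta^*,\theta_i^*)$ is a nonnegative martingale in $n$, so it is almost surely bounded. Lemma 1 with $\theta_0=\theta_i^*$ gives $\liminf Z_i\ge-\varepsilon W_i$ for every $\varepsilon$. Thus, for each $\eta$, almost surely,
$$
\limsup_\tau X_i(\eta)\le0,\qquad Z_i\to0,\qquad X_i(\eta^*)\to0. \tag{10}
$$
In particular $H\le0=H(\eta^*)$, so the unique maximizer is $\eta^*$.

To average over examinees, fix an integer $t$ and bound each $X_i(\eta)$ by its supremum over $\tau\ge t$. Apply the strong law to these suprema, and let $t\to\infty$ by dominated convergence. Do the same for $|Z_i|$. This gives, almost surely,
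$$
\limsup_{m,\tau\to\infty}\bar X(\eta)\le H(\eta),\qquad\bar Z\to0,\qquad\bar W\to\mathbb EW,
$$
simultaneously for all $\eta$ in a countable dense subset of $\mathcal P$.

By (7), $\bar X$ is Lipschitz with constant $C\bar W$, and $H$ is Lipschitz as well. Suppose that $\hat\eta\to\eta'$ along a sequence with $m,\tau\to\infty$. For every $\eta$ in the dense set, (9) gives
$$0\le H(\eta)+C\,\mathbb EW\,|\eta-\eta'|.$$
Letting $\eta\to\eta'$ yields $H(\eta')\ge0$, so $\eta'=\eta^*$. Since $\mathcal P$ is compact, $\hat\eta\to\eta^*$. ∎

### B.2 Personal effects

For $\omega=(\eta,\theta)$ and $y=(v,\Delta)$, define the nonnegative matrix
$$M_\omega(y)=\big(\lambda_{kl}\,b_{lv}\,r_{kl}e^{-r_{kl}\Delta}\big)_{k,l}.$$
If $z_0$ has distribution $\mu$, written as a row vector, the density of $y_{1:n}$ is $\mu M_\omega(y_1)\cdots M_\omega(y_n)\mathbf 1$.

**Lemma 2.** *Let $\Lambda^*$ be irreducible, and let $\mathcal C\subset\mathcal P\times\Theta$ be a compact set with no point equivalent to $\omega^*$. There is $c>0$ such that, almost surely under $\omega^*$,*
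$$\sup_{\omega\in\mathcal C}p(Y\mid\omega)\le e^{-c\tau}p(Y\mid\omega^*)\quad\text{for all large }\tau.$$

*Proof.* Let $P_\omega$ be the sum of the $K$ laws of $(y_n)_{n\ge1}$ obtained by starting from each topic. It has mass $K$, and its finite-dimensional densities are
$$u_\omega(y_{1:n})=\mathbf 1^\top M_\omega(y_1)\cdots M_\omega(y_n)\mathbf 1\ \ge\ p(y_{0:n}\mid\omega).$$
For a set $U$ of parameters, define the affinity
$$a_n(U)=\int\Big(u_{\omega^*}\sup_{\omega\in U}u_\omega\Big)^{1/2}dy_{1:n}.$$
The integrand is at most $K^{n+1}\prod_j r_+e^{-r_-\Delta_j}$, which is integrable. The sum of the entries is submultiplicative on nonnegative matrices, so
$$a_{n+n'}(U)\le a_n(U)\,a_{n'}(U). \tag{11}$$

Fix $\omega\in\mathcal C$. Under $P_\omega$, the chain eventually enters one of finitely many closed irreducible classes. By the ergodic theorem, the frequency of any event concerning a finite block of observations converges to its stationary probability for that class. Under $P_{\omega^*}$, it converges to the true stationary probability. Since $\omega$ is not equivalent to $\omega^*$, each class has a block event for which these two limits differ. Hence $P_\omega$ and $P_{\omega^*}$ are mutually singular.

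Approximating a separating set, we find for any $\varepsilon>0$ an $n$ and an event $A$ depending on $y_{1:n}$ with $P_\omega(A)\le\varepsilon$ and $P_{\omega^*}(A^c)\le\varepsilon$. The Cauchy–Schwarz inequality on $A$ and on $A^c$ gives $a_n(\{\omega\})\le2\sqrt{K\varepsilon}$, which is less than one for small $\varepsilon$. By dominated convergence, $a_n(U)<1$ for some neighborhood $U$ of $\omega$. By (11), $a_j(U)=O(\gamma^j)$ for some $\gamma\in(0,1)$.

Let $R_j=\sup_{\omega'\in U}p(y_{0:j}\mid\omega')/p(y_{0:j}\mid\omega^*)$. Then $\mathbb E\sqrt{R_j}\le Va_j(U)$, so $\sum_j\gamma^{-j/2}\sqrt{R_j}$ has finite mean. Thus $R_j\le\gamma^j$ eventually, almost surely. Put $j=N$, use (8), and cover $\mathcal C$ by finitely many such neighborhoods. ∎

*Proof of Theorem 1(b).* It suffices to treat rational $\delta$. Condition on $\theta_i^*$, and let $J=\{\theta\in\Theta:\operatorname{dist}(\theta,\Theta_i)\ge\delta\}$. By (7), (8) and part (a), replacing $\eta^*$ by $\hat\eta$ changes $\log p(Y_i\mid\eta,\theta)$ by $o(\tau)$, uniformly in $\theta$. Therefore
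$$
\int_Jp(Y_i\mid\hat\eta,\theta)\,\pi(d\theta)\le e^{\ell_i-c\tau+o(\tau)},\qquad
p(Y_i\mid\hat\eta)\le e^{\ell_i+o(\tau)},\qquad
EL_i(\hat q_i,\hat\eta)\ge\ell_i-o(\tau).
$$
The first bound is Lemma 2 for $\{\eta^*\}\times J$, and the second is (10). The third follows from (4) and Lemma 1 with $\theta_0=\theta_i^*$ and $\varepsilon$ arbitrarily small.

As in Ray and Szabó (2022), apply (5) with $f$ equal to $c\tau$ on $J$ and zero elsewhere:
$$\ell_i-o(\tau)+c\tau\,\hat q_i(J)\le\ell_i+o(\tau)+\log2.$$
Hence $\hat q_i(J)\to0$. ∎

### B.3 Identification

Parts (c) and (d) follow at once from part (b) and the next lemma.

**Lemma 3.** *For $\pi$-almost every $\theta^*$, the following hold for all $\omega$ equivalent to $\omega^*$.*

*(i) If $G=G^*$, then $\xi=\xi^*$.*

*(ii) If the rows of $B^*$ are distinct, then after a permutation of the topics, $B=B^*$, $\Lambda=\Lambda^*$ and $r_{kl}=r^*_{kl}$ for all $k,l$. If $B=B^*$ to begin with, the permutation is the identity.*

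*Proof.* (i) The stationary density of a gap is $\sum_{k,l}\mu_k\lambda_{kl}r_{kl}e^{-r_{kl}\Delta}$. Exponentials with distinct rates are linearly independent, and all the true weights are positive. So every $\xi^*e^{g^*_{kl}}$ occurs among the numbers $\xi e^{g^*_{k'l'}}$. The largest of the former gives $\xi\ge\xi^*$, and the smallest gives $\xi\le\xi^*$.

(ii) Put $D_v=\operatorname{diag}(b_{1v},\ldots,b_{Kv})$, so that $\int M_\omega(v,\Delta)\,d\Delta=\Lambda D_v$. For a possibly empty word $w=v_1\cdots v_n$, put $A_w=\Lambda D_{v_1}\cdots\Lambda D_{v_n}$.

Since the rows of $B^*$ are distinct, polynomial interpolation shows that the vectors $D^*_{v_1}\cdots D^*_{v_n}\mathbf 1$ span $\mathbb R^K$. Choose words $w_1,\ldots,w_K$ that give a basis. Let $L$ have rows $\mu A_{w_j}$, and let $R$ have columns $A_{w_j}\mathbf 1$. Define $L^*$ and $R^*$ likewise.

The product $\det\Lambda^*\det L^*\det R^*$ is a rational function of the positive stochastic matrix $\Lambda^*$. It is not identically zero. Indeed, along $\Lambda^*=(1-t)I+t\mathbf 1\mathbf 1^\top/K$ with $t\downarrow0$, the matrix $R^*$ tends to the chosen basis matrix, and $KL^*$ tends to its transpose. So all three matrices are invertible for almost every $\Lambda^*$.

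Equivalence gives
$$L\mathbf 1=L^*\mathbf 1,\qquad LR=L^*R^*,\qquad LM_\omega(y)R=L^*M_{\omega^*}(y)R^*,$$
because each entry is a probability or density of a block of observations. Thus $L$ and $R$ are invertible, and $S=(L^*)^{-1}L=R^*R^{-1}$ satisfies
$$S\mathbf 1=\mathbf 1,\qquad SM_\omega(y)=M_{\omega^*}(y)S. \tag{12}$$
Integrating over $\Delta$ gives $S\Lambda D_v=\Lambda^*D_v^*S$, and summing over $v$ gives $S\Lambda=\Lambda^*S$. Cancelling $\Lambda^*$, we obtain $SD_v=D_v^*S$.

Hence $S_{kl}\ne0$ forces row $l$ of $B$ to equal row $k$ of $B^*$. Each column of $S$ therefore has at most one nonzero entry. As $S$ is invertible and $S\mathbf 1=\mathbf 1$, it is a permutation matrix, and it is $I$ if $B=B^*$. The identities just obtained match $B$ and $\Lambda$ with $B^*$ and $\Lambda^*$, and (12) then matches the rates. ∎

This completes the proof of Theorem 1.

## Appendix C: Proofs of the Propositions

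We use two observations.

1. If $H(\eta)=0$, then for almost every $\theta^*$ some $(\eta,\theta)$ with $\theta\in\Theta$ is equivalent to $(\eta^*,\theta^*)$. Otherwise, (10) and Lemma 2 for $\{\eta\}\times\Theta$ would give $H(\eta)<0$.
2. If $e^{-c}\xi^*\in\Xi$ for almost every $\xi^*$, then $c=0$. Indeed, $e^{-c}\Xi\subset\Xi$, and we may compare maxima and minima.

*Proof of Proposition 1.* Let $H(\eta)=0$, and apply the first observation and Lemma 3(ii). The permutation is determined by $B$, so it does not depend on $\theta^*$. It sends almost every $\Lambda^*$ into the support of $\Lambda$, and hence maps that support into itself. After relabeling, equality of the rates gives $G=G^*+c\mathbf 1\mathbf 1^\top$ and $\xi=e^{-c}\xi^*$, with $c$ determined by $\eta$. The second observation gives $c=0$. ∎

*Proof of Proposition 2(a).* Assumption A3′ requires each $H_\theta$ to be three times continuously differentiable. It also requires the matrices
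$$Q_1=\int\nabla(s_\theta H_\theta)\nabla(s_\theta H_\theta)^\top d\pi,\qquad Q_2=\int\nabla^2(s_\theta H_\theta)\,d\pi,$$
evaluated at $\eta^*$, to be equal and invertible. In fact neither is invertible.

Relations (6) and (10) apply to every positive stochastic $B$ and every $G$. They show that $H_\theta$ has an interior maximum at $\eta^*$, so $Q_1=0$.

Next, $(B^*,G^*+c\mathbf 1\mathbf 1^\top,\Lambda,e^{-c}\xi)$ has the same likelihood as $(\eta^*,\Lambda,\xi)$. By Lemma 1, $H_\theta$ is therefore also maximal at $(B^*,G^*+c\mathbf 1\mathbf 1^\top)$ whenever $e^{-c}\xi\in\Xi$. Since $\xi$ has a density, $\Xi$ has no isolated points, and such values $c\neq0$ accumulate at zero. So the direction $(0,\mathbf 1\mathbf 1^\top)$ lies in the kernel of the negative semidefinite Hessian of $H_\theta$, for almost every $\theta$. Hence $Q_2$ is singular. ∎

*Proof of Proposition 2(b).* Take $K=V=2$, with all entries of $B^*$ and $p^0$ equal to $1/2$. Let $g^*_{11}=g^*_{22}=0$ and $g^*_{12}=g^*_{21}=1$. Let $\lambda_{12}$ and $\lambda_{21}$ be independent and uniform on $[1/8,1/4]$, and let $\xi$ be uniform on $[1,2]$.

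Exchanging the two topics in $\Lambda_i^*$ preserves the joint law of $\Lambda_i^*$ and the data. A procedure that concentrated at $\Lambda_i^*$ would therefore also concentrate at the exchanged matrix, which is almost surely different. So no procedure recovers $\Lambda_i^*$.

For uniqueness, let $H(\eta)=0$ and take an equivalent $(\eta,\theta)$ from the first observation. The true event types are independent. Under $(\eta,\theta)$, the indicators of type 1 have lag-one covariance
$$\mu_1\mu_2(1-\lambda_{12}-\lambda_{21})(b_{11}-b_{21})^2.$$
Hence the rows of $B$ are equal, and $B=B^*$. The true gap density is a mixture of two exponentials, and the faster one almost surely has weight in $(1/8,1/4)$. The weights $\mu_k\lambda_{kl}$ are at least $1/4$ on the diagonal and lie in $(0,1/8]$ off it. So exactly the two off-diagonal transitions have the faster rate. Thus $r_{kl}=r^*_{kl}$ for all $k,l$, and the second observation gives $G=G^*$.

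For the information, perturb $b_{k1}$ in direction $\alpha_k$ and $g_{kl}$ in direction $\beta_{kl}$, keeping $\theta$ fixed. The stationary probability of type 1 has derivative $\mu_1\alpha_1+\mu_2\alpha_2$. Expand the derivative of the density of $(\Delta_1,\Delta_2)$ in products of the two exponential densities and their derivatives in log rate, which are linearly independent. Two of the coefficients are
$$\mu_1\lambda_{12}(\beta_{12}\lambda_{22}+\beta_{21}\lambda_{11}),\qquad\mu_1\lambda_{12}(\beta_{11}\lambda_{11}+\beta_{22}\lambda_{22}).$$
If $(\alpha,\beta)\ne0$, one of these three quantities is nonzero for almost every $\theta$. Some bounded $f(y_1,y_2)$ then has a mean with nonzero derivative. The sum $\sum_{j<n}f(y_j,y_{j+1})$ has variance $O(n)$. By the Cramér–Rao inequality, the information in this direction from $n$ stationary observations, divided by $n$, has a positive lower limit. By Fatou's lemma, so does its average over $\pi$. ∎

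*Proof of Proposition 2(c).* Let $d(B)$ be the distance from $B$ to the set of row permutations of $B^*$. Fix $m$. By Lemma 3(ii), Lemma 2 applies almost surely to each examinee with $\mathcal C=\{(\eta,\theta):d(B)\ge1/m\}$. Thus, for large $\tau$, $\bar X(\eta)$ is bounded above by a negative constant on $\{d(B)\ge1/m\}$. By (9) and (10), $d(\hat B)<1/m$ for all large $\tau$, almost surely.

Choose $\tau_m\ge m^2$ so that $d(\hat B)<1/m$ with probability at least $1-1/m$. Along $(m,\tau_m)$, Theorem 1(a) shows that the nearest row permutation is eventually $B^*$ itself. Hence $\sqrt m(\hat B-B^*)\to0$ in probability. ∎
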